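\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,array}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The Maximal Acceleration of Artificial Intelligence System Reliability Testing by Error Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error injection is used to speed up the reliability testing of multi-stage artificial intelligence (AI) systems, whose natural failures are too rare to wait for. However, the effects of errors injected together overlap in the log and can conceal a failure. This paper determines how much acceleration is possible. The task is to certify that a primary error causes $k$ or more output errors in one time window with probability below $p$. Let $x=1/(pk^2)\to\infty$ with $\log x=O(k)$. For every linear multi-stage error propagation system, of any depth and width, the shortest valid test lasts $\Theta(x\log x)$ windows, even if unlimited numbers of errors can be injected adaptively. The best acceleration over one-at-a-time injection is therefore of order $k^2/\log x$. The exact constant is found for a class containing all two-stage systems. When cost is counted in separate runs and $\log x=o(k)$, it is found for every system. The limit is attained by constant-rate injection with a simple residual test, whose validity is non-asymptotic and does not depend on the fitted model being correct. Injecting faster than the optimal rate can make testing polynomially slower. For fixed $k$ and weak propagation, the optimal time has order $(m/p)^{k/(k-1)}$, where $m$ is the mean number of output errors per primary error.
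\end{abstract}

\section{Introduction}

The AI system of an autonomous vehicle must fail so rarely that its reliability is hard to demonstrate. Road tests would need hundreds of millions of miles \citep{kalra}, and the same obstacle has long been known for safety-critical software \citep{butler}. \citet{pan26}, building on \citet{pan24}, respond with two tools. One is a point process model of error propagation (EP), in which each error in one stage raises the error intensity of the next. The other is an error injection (EI) mechanism that plants errors at chosen times and with chosen probabilities. They propose EI as a way to obtain rare-event data quickly. This paper asks how much testing time EI can save, and how it should be used to save the most. Two notions are needed.
\begin{itemize}
\item \textbf{Definition 1.} The \textit{Cascade} of a primary error is the set of errors that it causes in the output module, through any number of intermediate stages.
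\item \textbf{Definition 2.} A \textit{Failure} is a cascade that puts at least $k$ output errors into a single time window, within a given horizon.
\end{itemize}

The classical way to certify that failures have probability below $p$ is to inject errors one at a time. At confidence $1-\delta$ this takes about $\log(1/\delta)/p$ injections. A linear EP model seems to allow arbitrarily large savings, since one huge dose reveals the mean response to any accuracy. Finding the true saving presents three challenges.
\begin{enumerate}
\item \textit{Data challenge: overlapping cascades.} The log does not say which injected error caused which output error. Many harmless cascades can imitate a failure or hide one.
\item \textit{Model challenge: unlisted failure modes.} A module that reacts to one error in a billion, and then emits a hundred errors, has almost no effect on the fitted kernels. A certificate must still exclude it.
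\item \textit{Design challenge: unrestricted campaigns.} Injection may be persistent, intermittent, or steered by the log. A limit must cover all these choices and all doses.
\end{enumerate}

On the data challenge, statistical fault injection treats each injection as a separate trial with a visible outcome \citep{powell,leveugle}. Pooling trials is the idea of group testing \citep{dorfman,sobel}, in whose basic form the good items contribute nothing to the pooled reading. Recovering a distribution from random sums is called decompounding \citep{buchmann}, and \citet{duval} showed that it becomes impossible when the sums are too long. These works do not determine the best pool size for certifying a small tail probability among noisy items.

On the model challenge, accelerated evaluation of vehicles relies on importance sampling \citep{zhao}. This needs structural knowledge of where failures lie and can underestimate the risk without it \citep{arief}. For point processes, hidden stages can be fitted by likelihood \citep{hong}, and randomized stimulation identifies mean effects \citep{jiang}. Different mechanisms can nevertheless share their low-order moments \citep{jung}.

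On the design challenge, the adaptive choice of experiments goes back to \citet{chernoff}. The closest mathematical work concerns the detection of sparse mixtures \citep{ingster,donoho,cai,arias}, and our one-window estimate in Lemma 3(iii) is a calculation of that kind. There the noise level and the frequency of the signal are given, and the null law is known. Here the tester controls both through the dose, and validity is required for unknown systems. Adaptive sensing can remove logarithmic factors in sparse detection \citep{haupt}. We prove that adaptive injection cannot.

To our knowledge, no limit on acceleration by EI was previously known. The contributions are as follows.
\begin{itemize}
\item \textbf{The optimal testing time.} Theorems 1 and 2 give its order for every multi-stage system, together with exact constants. Theorem 4 treats small thresholds $k$.
\item \textbf{A certificate that does not rely on the fitted model.} Algorithm 1 is valid for every cascade law. A fitted model is used only to tune it.
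\item \textbf{A rule for choosing the injection rate.} A constant rate given by a one-dimensional formula attains the upper bounds. Theorem 3 shows that exceeding it by a constant factor can be polynomially costly.
\end{itemize}

Section 2 presents the model, the test and the theorems. Section 3 gives a numerical illustration, and Section 4 concludes. All proofs are in the appendices.

\section{Methodology}

\subsection{Model Formulation}

Time is measured in windows. A \textit{multi-stage system} has $S\ge2$ stages, each with finitely many modules. Stage 1 is the source module whose primary errors are under study, and stage $S$ is the output module. Any upstream module of a larger pipeline can serve as the source. An error at time $t$ in module $u$ independently triggers a Poisson process of errors in each module $u'$ of the next stage. Its intensity measure is $h_{uu'}(\cdot-t)$, where $h_{uu'}$ is a finite measure on $[0,\infty)$. The kernels $\alpha e^{-\beta t}dt$ give the model of \citet{pan26}, written in the cluster form of \citet{hawkes}.

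For one source error at time 0, let $\xi_j$ be the number of output errors in $[j,j+1)$, and let $|\xi|=\sum_{j\ge0}\xi_j$. Define
\[
g_j=\E\xi_j,\qquad m=\sum_j g_j,\qquad v=\sum_j\Var\xi_j,\qquad v_{\max}=\max_j\Var\xi_j,
\]
\begin{equation}
\Psi(s)=\sum_j\log\E e^{s(\xi_j-g_j)},\qquad \Psi_0(s)=m(e^s-1-s).
\end{equation}
We assume $m>0$. As a finite iteration of compound Poisson sums, $|\xi|$ has all exponential moments. Given the errors in stage $S-1$, the $\xi_j$ are independent Poisson variables, whose means we call $\lambda_j$. Hence $\Psi\ge\Psi_0$ by Jensen's inequality. Appendix A also shows that
\begin{equation}\label{eq:fano}
m\le v\le m\{1+(S-2)\bar G\},
\end{equation}
where $\bar G$ is the largest expected number of output errors in one window caused by one error in an intermediate module.

A multi-stage system is \textit{separable} if the $\xi_j$ are independent compound Poisson variables with proportional L\'evy measures. Every two-stage system is separable. So is a system of any depth and width whose cascades end within the first window.

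\subsection{Injection Campaigns}

A certificate should not presume the form of the model. We therefore call \textit{any} law $Q$ on sequences $\xi$ of nonnegative integers a \textit{system}. For a horizon of $D$ windows, $Q$ is \textit{unsafe} if
\[
Q\Big(\max_{0\le j\le D}\xi_j\ge k\Big)\ge p.
\]
Only one property of the linear EP model is retained.
\begin{itemize}
\item \textbf{Assumption 1.} Different injected errors have independent cascades with law $Q$, and their counts add.
\end{itemize}

A \textit{campaign} of length $T$ injects a dose of $n_t$ errors at the start of window $t=1,\dots,T$ and records the number $Y_t$ of output errors in that window. Doses are unbounded and may depend on the past and on private randomness. Between windows the tester may reset the system at no cost, which discards all pending cascades. Spontaneous primary errors during the campaign are neglected. At the end, the system is either passed or rejected.

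Fix risks $\delta,\eta>0$ with $\delta+\eta<1$. A campaign is \textit{valid} if it passes each unsafe system with probability at most $\delta$. For a given multi-stage system, let
\[
T^*=\text{the least length of a valid campaign that passes it with probability at least }1-\eta.
\]
Throughout, we write
\begin{equation}\label{eq:rho}
\ell=\log\frac{1-\eta}{\delta},\qquad x=\frac1{pk^2},\qquad L=\log x,\qquad
\rho[\Phi]=\max_{s>0}\frac{sk-L}{\Phi(s)}.
\end{equation}
Up to a constant, $x$ is the factor by which the target $p$ improves on Chebyshev's inequality.

\subsection{A Residual Test with Persistent Injection}

Algorithm 1 injects at a constant rate and subtracts a linear prediction from the log. It rejects if any residual is high. It also counts the windows whose residual is so low that an added failure might not have raised an alarm.

\begin{algorithm}[ht]
\caption{Residual Test}
\DontPrintSemicolon
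\KwIn{Target $(k,p,D,\delta)$; rate $\rho>0$; weights $(w_j)_{j\ge0}$; alarm level $a$; $\gamma\in(0,1)$.}
Set $T=D+\big\lceil(\rho p)^{-1}\log\frac1{(1-\gamma)\delta}\big\rceil$, \ $b=\lfloor\gamma\delta(T-D)\rfloor-D-1$, \ $\bar w=\max_{j\le D}w_j$.\;
\For{$t=1,\dots,T$}{
Inject $n_t\sim\Poi(\rho)$ errors, independently of the past.\;
Compute $R_t=Y_t-\sum_{j=0}^{t-1}w_jn_{t-j}$.\;
Call window $t$ \textit{high} if $R_t\ge a$, and \textit{low} if $R_t<a-k+\bar w$.\;
}
\Return{pass if no window is high and at most $b$ windows are low.}
\end{algorithm}

\noindent\textbf{Proposition 1 (Validity).} \textit{For all inputs, Algorithm 1 passes each unsafe system with probability at most $\delta$. This remains true if any background process independent of the doses and cascades is added to the log.}

\subsection{Statistical Properties}

Theorems 1--3 and Proposition 2 concern a fixed multi-stage system and a sequence of targets $(k,p,D)$ with
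\begin{equation}\label{eq:regime}
x\to\infty,\qquad L=O(k),\qquad D=o(x),\qquad k\sum_{j>D}g_j\to0.
\end{equation}
For exponential kernels, the last condition holds when $D$ is at least a large multiple of $\log k$. Under \eqref{eq:regime} we have $k\to\infty$, and the system's own failure probability is $o(p)$, so it deserves to pass.

\medskip
\noindent\textbf{Theorem 1 (Maximal acceleration).} \textit{Assume \eqref{eq:regime}.}
\begin{enumerate}
\item[(a)] \textit{For every multi-stage system,}
\begin{equation}\label{eq:main}
(1-o(1))\frac{\ell}{p\,\rho[\Psi_0]}\le T^*\le(1+o(1))\frac{\ell}{p\,\rho[\Psi]}.
\end{equation}
\textit{Both $\rho[\Psi_0]$ and $\rho[\Psi]$ have order $k^2/\log x$, so $T^*\asymp x\log x$.}
\item[(b)] \textit{For every separable system, $T^*\sim\ell/(p\,\rho[\Psi])$.}
\item[(c)] \textit{If $L=o(k)$, then $\rho[\Psi]\sim k^2/(2v\log x)$, and \eqref{eq:main} becomes}
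\[
(2-o(1))\,\ell m\,x\log x\le T^*\le(2+o(1))\,\ell v\,x\log x.
\]
\end{enumerate}

The upper bound comes from Algorithm 1 with a rate just below $\rho[\Psi]$. Thus intermittent injection, feedback and resets gain at most a constant factor. For separable systems they gain nothing to first order.

The rate in (c) has a simple reading. At rate $\rho$, the largest harmless fluctuation over about $x$ windows is near $\sqrt{2\rho v\log x}$. The optimal rate makes this equal to $k$.

\medskip
\noindent\textbf{Strength of the lower bound.} The lower bound in (a) uses a single unsafe system. It is obtained by adding one unlogged amplifier module in parallel with the last link, and it has exactly the same mean responses as the true system. Appendix C.3 proves two extensions.
\begin{itemize}
\item The bound is unchanged if the tester can inject into, and count the errors of, every module of the original system.
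\item Suppose the kernels entering the output are exponential, with decay rates at most $\beta$ per window. If the tester also sees exact time stamps and can inject at any instant, the bound loses at most a factor $e^{2\beta}$.
\end{itemize}

\noindent\textbf{Separate runs.} Many campaigns consist of \textit{runs}. Each run is a reset, one dose, and an observation of lags $0,\dots,D$. Doses may again be unbounded and adaptive. Define $N^*$ like $T^*$, but for such campaigns and counting runs. The constant is then exact at every depth.

\medskip
\noindent\textbf{Theorem 2.} \textit{Assume \eqref{eq:regime} and $L=o(k)$. For every multi-stage system,}
\[
N^*\sim2\,\ell\,v_{\max}\,x\log x.
\]

\noindent\textbf{Tuning from data.} The definition of $T^*$ lets the campaign be tuned to the system, which strengthens the lower bounds. In the setting of (c), the upper bound needs no such knowledge.

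\medskip
\noindent\textbf{Proposition 2.} \textit{For each $\epsilon>0$ there is a valid campaign of random length, depending only on $(k,p,D,\delta,\epsilon)$, with the following property. For every multi-stage system, under \eqref{eq:regime} with $L=o(k)$, it passes the system within $(2+\epsilon)v\log(1/\delta)\,x\log x$ windows with probability tending to one.}

\medskip
\noindent\textbf{Over-injection.} A higher rate produces more error events, but it can produce much less evidence.

\medskip
\noindent\textbf{Theorem 3.} \textit{Assume \eqref{eq:regime} and $L=o(k)$, let the system be separable, and fix $c>1$. Suppose a valid campaign never resets, injects at least $c\rho[\Psi]$ errors in every window, and passes the system with probability at least $1-\eta$. Then its length is at least $x^{e(c)-o(1)}$, where}
\[
e(c)=\frac{(c+1)^2}{4c}\quad(1<c\le3),\qquad e(c)=2-\frac2c\quad(c\ge3).
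\]
For example, $e(2)=9/8$. This curve is the detection boundary of \citet{ingster} and \citet{donoho} in different coordinates.

\medskip
\noindent\textbf{Small thresholds.} When a few output errors already constitute a failure, a reliable system must mask most errors. Let $\kappa$ be the largest expected total number of output errors caused by one error in a non-output module.

\medskip
\noindent\textbf{Theorem 4.} \textit{Fix $k\ge2$, $S$, $\delta$ and $\eta$. There are constants $c_0,c,C>0$, depending only on these, such that the following holds for every $S$-stage system. If $r=p/m\le c_0$, $\kappa\le c_0r^{1/(k-1)}$, $D\le1/r$ and $\sum_{j\le D}g_j\ge m/2$, then}
\[
c\,(m/p)^{k/(k-1)}\le T^*\le C\,(m/p)^{k/(k-1)}.
\]
The condition on $\kappa$ says that $p$ exceeds a constant multiple of $m\kappa^{k-1}$. This is a safety margin, since the system's own failure probability is $O(m\kappa^{k-1})$ by \eqref{eq:pgf} below.

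\section{Case Study}

Consider a two-stage system with one-second windows and kernel $0.3e^{-0.3t}$, whose decay rate is the one used in the numerical study of \citet{pan26}. Then $m=v=1$ and $\Psi(s)=e^s-1-s$. Take $p=10^{-9}$ and $\delta=\eta=0.05$. One-at-a-time testing needs about $3\times10^9$ injections. Table 1 evaluates the leading term of Theorem 1(b). Its entries are asymptotic approximations.

\begin{table}[ht]
\centering
\caption{Optimal Rate and Testing Time to Leading Order}
\begin{tabular}{cccc}
\hline\hline
$k$ & $x$ & $\rho[\Psi]$ & $\ell/(p\,\rho[\Psi])$\\ \hline
20 & $2.5\times10^6$ & 8.3 & $3.6\times10^8$\\
100 & $10^5$ & 402 & $7.3\times10^6$\\
1000 & $10^3$ & $7.2\times10^4$ & $4.1\times10^4$\\
\hline\hline
\end{tabular}
\end{table}

A finite-sample guarantee can be computed from \eqref{eq:mgf} below. For $k=100$ and $D=60$, run Algorithm 1 with $\rho=80$, $\gamma=1/2$, $a=33.5$ and $w_j=g_j(e^{0.65}-1)/0.65$. Its length is $T\approx4.6\times10^7$. Since $\E e^{0.65R_t}=1$, the probability of any high window is at most $Te^{-0.65a}<0.017$. Since $\log\E e^{-R_t/2}<25.46$, each window is low with probability less than $5\times10^{-4}$. By Markov's inequality, more than $b$ windows are low with probability less than $0.021$.

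This campaign is valid at level $0.05$ and passes the system with probability above $0.96$. It is more than 60 times shorter than one-at-a-time testing, even if each single injection is charged only one window.

\section{Conclusion}

Error injection can shorten a reliability demonstration by a factor of order $k^2/\log(1/(pk^2))$, and no injection strategy does better. The limit is reached by persistent injection at a computable rate. A fitted EP model is useful for selecting this rate, while the resulting certificate stays valid if the model is wrong.

Some questions remain open. For non-separable systems tested continuously, the constant is located only between the two bounds in \eqref{eq:main}. Theorem 3 is a lower bound, and we do not prove that its exponent is attained. Finally, all results use Assumption 1. Modules that saturate under heavy injection, or simulators that can replay a chosen cascade from a stored seed, would need a different analysis.

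\appendix

\section{Appendix: Preliminaries}

In Appendices A--C, constants may depend on the system, on $\delta$ and $\eta$, and on the bound for $L/k$. Once a slack $\gamma$ is fixed they may also depend on it, except in terms written $O(\gamma)$.

\medskip
\noindent\textbf{Proof of \eqref{eq:fano}.} Let $\mu_u$ be the mean measure of the errors in module $u$ caused by the source error. Let $G_u$ be the mean measure of the output errors caused by an error in $u$ at time 0, which is the unit mass at 0 for the output module. Revealing the stages one at a time and using the Poisson variance formula gives
\[
\Var\xi_j=\sum_{u\text{ in stages }2,\dots,S}\ \int G_u\big([j-t,j+1-t)\big)^2\,\mu_u(dt).
\]
Sum over $j$. The output module contributes $m$. Each intermediate stage contributes at most $\bar G\sum_u\mu_u(\mathbb R)G_u(\mathbb R)=\bar Gm$. \eop

For a nonzero measure $\nu$ on $\{1,2,\dots\}$ with all exponential moments, put
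\[
\Psi_\nu(s)=\sum_y\nu_y(e^{sy}-1-sy).
\]
If $\nu$ is the mass $m$ at $y=1$, then $\Psi_\nu=\Psi_0$.

\medskip
\noindent\textbf{Lemma 1.} \textit{Let $\Phi$ be $\Psi$ or $\Psi_\nu$, and let $L\to\infty$ with $L=O(k)$. The maximum $\rho=\rho[\Phi]$ in \eqref{eq:rho} is attained at some $s$, and}
\[
\rho\Phi'(s)=k,\qquad sk-\rho\Phi(s)=L,\qquad s\asymp L/k,\qquad\rho\asymp k^2/L,\qquad\rho\Phi(s)\asymp L.
\]
\textit{For $\gamma\le1/4$, multiplying $k$ and $L$ by factors in $[1-2\gamma,1+2\gamma]$ multiplies $\rho$ by $1+O(\gamma)$. If $L=o(k)$, then $\rho\sim k^2/(2\Phi''(0)L)$.}

\medskip
\noindent\emph{Proof.} The second derivative of the $j$th term of $\Psi$ is at most $\E\xi_j^2e^{s|\xi|}$, which is summable locally uniformly in $s\ge0$. So in both cases $\Phi$ is twice continuously differentiable, with $\Phi(0)=\Phi'(0)=0$. Moreover $\Phi(s)\ge cs^2$ for all $s\ge0$, and $\Phi(s)\le Cs^2$ on bounded intervals.

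The ratio in \eqref{eq:rho} is positive exactly for $s>L/k$ and vanishes at infinity. Hence it has an interior maximum, which gives the two identities. Evaluating the ratio at $2L/k$ gives $\rho\ge c'k^2/L$. The lower bound on $\Phi$ gives $\rho\le k^2/(4cL)$ and $\rho\le k/(cs)$. The three order relations follow.

For the perturbed values, the ratio at the old maximizer is at least
\[
\rho-2\gamma\,\frac{sk+L}{\Phi(s)}=\rho\Big(1-2\gamma\,\frac{sk+L}{\rho\Phi(s)}\Big)=\rho(1-O(\gamma)).
\]
Exchanging the two problems gives the reverse inequality. If $L=o(k)$, then $\Phi(u)\sim\Phi''(0)u^2/2$ at both $u=s$ and $u=2L/k$, which proves the last claim. \eop

Since $\Psi''(0)=v$ and $\Psi_0''(0)=m$, Theorem 1(c) and the order statement in (a) follow from \eqref{eq:main} and Lemma 1.

\section{Appendix: Proof of Validity and of the Upper Bounds}

\subsection{Proof of Proposition 1}

If $b<0$, the test never passes, so assume $b\ge0$. Let the failure probability be $\pi\ge p$. Flag each failing cascade injected in windows $1,\dots,T-D$ independently with probability $p/\pi$. By Poisson thinning, the number $K$ of flagged cascades is $\Poi(\rho p(T-D))$. Thus $\Pr(K=0)\le(1-\gamma)\delta$.

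Condition on a value $K\ge1$. The flagged cascades are then i.i.d., with uniform injection windows, and are independent of the unflagged ones. Single out one of them, with window $t$ and counts $\xi$. Let $R^\circ$ be the residuals obtained when this error and its cascade are removed. Then $t$ is uniform on $\{1,\dots,T-D\}$ and independent of $(R^\circ,\xi)$, also in the presence of an independent background.

Let $J\le D$ be the first lag with $\xi_J\ge k$. We have $R_i=R_i^\circ$ for $i<t$, and $R_{t+J}\ge R^\circ_{t+J}+k-\bar w$. Passing therefore requires both of the following:
\begin{itemize}
\item[(i)] at most $b$ of $R^\circ_1,\dots,R^\circ_{t-1}$ are low;
\item[(ii)] $R^\circ_{t+J}$ is low.
\end{itemize}
Fix $(R^\circ,\xi)$, and let $t^*$ be the largest $t$ satisfying (i) and (ii), if there is one. By (i), at most $b+J+1$ of $R^\circ_1,\dots,R^\circ_{t^*+J}$ are low. By (ii), at most $b+D+1$ values of $t$ can lead to passing. Hence
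\[
\Pr(\text{pass})\le(1-\gamma)\delta+\frac{b+D+1}{T-D}\le\delta.\tag*{$\square$}
\]

\subsection{Proof of the Upper Bound in Theorem 1}

Each $R_t$ is a compound Poisson variable, with
\begin{equation}\label{eq:mgf}
\log\E e^{sR_t}=\rho\sum_{j<t}\big(\E e^{s(\xi_j-w_j)}-1\big).
\end{equation}
Its mean is $\rho\sum_{j<t}(g_j-w_j)$ and its variance is $\rho\sum_{j<t}\E(\xi_j-w_j)^2$.

Fix $\gamma\in(0,\eta)$, and let $s$ be the maximizer for $\rho[\Psi]$. Run Algorithm 1 at level $\delta'=(1-\gamma)\delta/(1-\eta)$ with
\[
\rho=(1-\gamma)\rho[\Psi],\qquad w_j=s^{-1}\log\E e^{s\xi_j},\qquad a=(L+\sqrt L)/s.
\]
By Lemma 1 and $D=o(x)$, both $T$ and $b$ have order $xL$.

\emph{High windows.} By \eqref{eq:mgf}, $\E e^{sR_t}=1$. So the probability of any high window is at most $Te^{-sa}=O(Le^{-\sqrt L})\to0$.

\emph{Low windows.} We have $w_j\ge g_j$ and $\sum_j(w_j-g_j)=\Psi(s)/s=O(1)$. Hence $\bar w=O(1)$, $\E R_t\ge-\rho\Psi(s)/s$ and $\Var R_t=O(k^2/L)$. Using $sk-L=\rho[\Psi]\Psi(s)$,
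\[
s\{\E R_t-(a-k+\bar w)\}\ge\gamma\rho[\Psi]\Psi(s)-\sqrt L-s\bar w\ge cL.
\]
So the mean exceeds the low threshold by at least $c'k$. By Chebyshev's inequality, each window is low with probability $O(1/L)$. By Markov's inequality, more than $b$ windows are low with probability $O(1/L)$.

The test thus passes with probability tending to one. Keep a pass only if an independent coin with success probability $(1-\eta)/(1-\gamma)$ succeeds. The resulting campaign is valid at level $\delta$, and eventually passes with probability above $1-\eta$. Its length is
\[
(1+o(1))\,\frac{\ell-2\log(1-\gamma)}{(1-\gamma)\,p\,\rho[\Psi]}.
\]
Let $\gamma\to0$. \eop

\subsection{Proof of Proposition 2}

Begin with $n=\lceil L\rceil+1$ pilot runs, each with dose $N=k^2(D+1)$. They take $o(xL)$ windows. For $j\le D$, let $w_j$ and $\hat v_j$ be the sample mean and unbiased sample variance of the lag-$j$ counts, each divided by $N$. Put $w_j=0$ for $j>D$, and $\hat v=\sum_{j\le D}\hat v_j$. By Cauchy--Schwarz,
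\[
\E\sum_j|w_j-g_j|\le\sqrt{\frac{(D+1)v}{Nn}}+\sum_{j>D}g_j=o(1/k).
\]
The usual formula for the variance of a sample variance gives
\[
\Var\hat v_j\le\frac{2(\Var\xi_j)^2}{n-1}+\frac{16\,\E\xi_j^4}{Nn}.
\]
The standard deviations of the $\hat v_j$ therefore sum to $O(n^{-1/2})$. The bias $\sum_{j>D}\Var\xi_j$ is at most $(\E|\xi|^3\sum_{j>D}g_j)^{1/2}\to0$. So, on an event of probability tending to one, $\sum_j|w_j-g_j|=o(1/k)$ and $\hat v=v+o(1)$ uniformly.

Reject if $\hat v=0$. Otherwise reset, and run Algorithm 1 with these weights, $a=(1-\gamma)k$ and $\rho=(1-\gamma)^3k^2/(2\hat vL)$. Proposition 1, applied conditionally on the pilot, gives validity.

Since $w_j\ge0$, for $s\ge0$ we have
\begin{equation}\label{eq:taylor}
\E e^{s(\xi_j-w_j)}-1\le s|g_j-w_j|+\tfrac12s^2\,\E\big[(\xi_j-w_j)^2e^{s|\xi|}\big].
\end{equation}
On the good pilot event take $s=a/(\rho v)\asymp L/k\to0$. By dominated convergence, the expectations on the right sum to $v+o(1)$. Then \eqref{eq:mgf} gives
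\[
\Pr(R_t\ge a)\le\exp\Big\{-(1+o(1))\frac{a^2}{2\rho v}\Big\}=x^{-1/(1-\gamma)+o(1)}=o(1/T).
\]
Also $\E R_t=o(k)$ and $\Var R_t=O(k^2/L)$, while the low threshold is $-\gamma k+O(1)$. Low windows are therefore handled as in Section B.2. The total length is $(2+O(\gamma)+o(1))v\log(1/\delta)xL$. Take $\gamma$ small in terms of $\epsilon$ and $\delta$. \eop

\subsection{Proof of the Upper Bound in Theorem 2}

In run $t$, inject $n_t\sim\Poi(\rho)$ errors, where $\rho=(1-\gamma)^3k^2/(2v_{\max}L)$. For $j\le D$, let $R_{t,j}$ be the lag-$j$ count minus $g_jn_t$. Put $a=(1-\gamma)k$. Call the run high if some $R_{t,j}\ge a$, and low if some $R_{t,j}<a-k+\max_ig_i$.

Use the decision rule of Algorithm 1 on runs, with $T$ and $b$ computed as if $D=0$. A flagged cascade changes only its own run, and makes that run high unless it was low without the cascade. So the proof of Proposition 1, with $J$ replaced by 0 in (ii), gives validity.

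A run is low with probability $O(\sum_j\rho\Var\xi_j/k^2)=O(1/L)$. For high runs, take $s=a/(\rho v_{\max})\to0$ and $u_j=\log\E e^{sR_{t,j}}\ge0$. By \eqref{eq:taylor} with $w=g$,
\[
\sum_ju_j=O(L),\qquad\max_ju_j\le(1+o(1))\,\rho v_{\max}s^2/2.
\]
Each $R_{t,j}$ has mean zero. Markov's inequality for the nonnegative variable $e^{sR_{t,j}}-1-sR_{t,j}$ gives
\[
\sum_j\Pr(R_{t,j}\ge a)\le\frac{\sum_j(e^{u_j}-1)}{e^{sa}-1-sa}\le\frac{e^{\max_ju_j}\sum_ju_j}{e^{sa}-1-sa}\le x^{-1/(1-\gamma)+o(1)}.
\]
There are $O(xL)$ runs, so the test passes with probability tending to one. Adjust the level and add the coin as in Section B.2, then let $\gamma\to0$. \eop

\section{Appendix: Proof of the Lower Bounds}

For laws on a countable set, let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2=2-2\sum\sqrt{PP'}$. We use three standard facts. First, $H$ is a metric. Second, the total variation distance lies between $H^2/2$ and $H$. Third, for vectors of independent Poisson variables with means $\mu_y$ and $\mu_y'$, we have $H^2\le\sum_y(\sqrt{\mu_y}-\sqrt{\mu'_y})^2$.

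\subsection{From One Window to an Adaptive Campaign}

\noindent\textbf{Lemma 2.} \textit{Let $\omega$ be a random element with the same law under two systems $Q$ and $Q'$. Suppose the verdict of a campaign is a function of $\omega$ and of countably valued variables $X_1,\dots,X_T$. Suppose that, given $(\omega,X_1,\dots,X_{t-1})$, the law of $X_t$ is $P_{\theta_t}$ under $Q$ and $P'_{\theta_t}$ under $Q'$, where $\theta_t$ is the same function of these variables under both. Assume that for each possible value $\theta$ of $\theta_t$ there is a law $\tilde P_{t,\theta}$ with}
\[
P'_\theta\ge e^{-c_t}\tilde P_{t,\theta},\qquad H^2(P_\theta,\tilde P_{t,\theta})\le h_t.
\]
\textit{Then}
\[
\Pr\nolimits_{Q'}(\text{pass})\ge e^{-\sum_tc_t}\Big\{\Pr\nolimits_Q(\text{pass})-\Big(\sum_th_t\Big)^{1/2}\Big\}.
\]

\noindent\emph{Proof.} We may assume $h_t\le2$. Fix $\omega$, and define a third law of $(X_1,\dots,X_T)$ by the transition laws $\tilde P_{t,\theta_t}$. Every path has $Q'$-probability at least $e^{-\sum c_t}$ times its probability under the third law.

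Now compute the affinity $\sum\sqrt{PP'}$ between the third law and the law under $Q$ by summing over $X_T$, then $X_{T-1}$, and so on. It is at least $\prod_t(1-h_t/2)\ge1-\sum_th_t/2$. These two laws are therefore within $(\sum_th_t)^{1/2}$ in total variation. Combine the two statements and average over $\omega$. \eop

\subsection{One Window at Every Load}

Fix $\nu$ as in Appendix A. For a \textit{load} $\theta\ge0$, let $P_\theta$ be the law of a vector $X=(X_y)$ with independent $\Poi(\theta\nu_y)$ entries. Here $X_y$ counts clumps of $y$ output errors, so the output count is $\sum_yyX_y$.

Let $f_y\ge0$ be finitely supported, put $F=\sum_yf_y^2\nu_y>0$, and let $q>0$ satisfy $q\max f\le1/2$. A \textit{burst} is a vector $V$ with independent $\Poi(f_y\nu_y)$ entries. Put $\theta_y=\theta(1-qf_y)$. Let $P^-_\theta$ be the law with independent $\Poi(\theta_y\nu_y)$ entries. Let $P^q_\theta$ be the law obtained by adding to such a vector an independent $\Poi(q\theta)$ number of independent bursts.

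The laws $P_\theta$ and $P^q_\theta$ have the same mean. In both families, convolution corresponds to adding loads.

\medskip
\noindent\textbf{Lemma 3.}
\begin{enumerate}
\item[(i)] \textit{For all $\theta$, $P_\theta^q\ge e^{-q\theta}P^-_\theta$ and $H^2(P_\theta,P^-_\theta)\le\theta q^2F$.}
\item[(ii)] \textit{For $\theta\ge F$, $H^2(P_\theta,P^q_\theta)\le2(qF)^2$.}
\item[(iii)] \textit{For $0<\theta\le F$ and $0<\tau\le1$,}
\[
H^2(P_\theta,P^q_\theta)\le3(qF)^2+2(qF)^{1+\tau}e^{K_\tau(\theta)},
\]
\textit{where $K_\tau(\theta)=\sum_y\nu_y\theta_y\,\chi(f_y/\theta_y)$ and $\chi(z)=(1+z)^{1+\tau}-1-(1+\tau)z$.}
\end{enumerate}

\noindent\emph{Proof.} (i) There is no burst with probability $e^{-q\theta}$. The second claim follows from the Poisson bound on $H^2$ and from $1-\sqrt{1-z}\le z$.

For the other parts, let $X'\sim P_\theta^-$, and let $e_y$ denote a unit vector. Relative to the law of $X'$, the law of $X'+e_y$ has density $X'_y/(\theta_y\nu_y)$, and the law of $X'+V$ has density
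\[
\Lambda=\prod_y(1+f_y/\theta_y)^{X'_y}e^{-f_y\nu_y}.
\]

(ii) Interpolate through the laws $P_\theta^u$, $0\le u\le q$, defining $\theta_y$, $X'$ and $\Lambda$ with $u$ in place of $q$. Under $P^u_\theta$, the vector $X$ is $X'$ plus an independent sum of bursts. It is compound Poisson, with a finite L\'evy measure that is affine in $u$. Hence, for bounded $\varphi$,
\begin{align*}
\frac d{du}\E\varphi(X)&=\theta\,\E[\varphi(X+V)-\varphi(X)]-\theta\sum_yf_y\nu_y\,\E[\varphi(X+e_y)-\varphi(X)]\\
&=\theta\,\E[\varphi(X)(\Lambda-1-W)],\qquad W=\sum_y\frac{f_y}{\theta_y}(X'_y-\theta_y\nu_y).
\end{align*}
Put $z=\sum_yf_y^2\nu_y/\theta_y\le2F/\theta\le2$. Direct computation gives $\E\Lambda=1$, $\E\Lambda^2=e^z$, $\E W=0$ and $\E W^2=\E\Lambda W=z$. Therefore
\[
\theta^2\,\E(\Lambda-1-W)^2=\theta^2(e^z-1-z)\le1.1\,\theta^2z^2\le5F^2.
\]
Take $\varphi$ to be the indicator of a point. Then the score of the family $P^u_\theta$ is $\theta\,\E[\Lambda-1-W\mid X]$, so its Fisher information satisfies $I(u)\le5F^2$. By Cauchy--Schwarz,
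\[
H^2(P_\theta,P_\theta^q)=\sum\Big(\int_0^q\frac{\partial_uP^u_\theta}{2\sqrt{P_\theta^u}}\,du\Big)^2\le\frac q4\int_0^qI(u)\,du\le2(qF)^2.
\]

(iii) Put $\varepsilon=q\theta\le qF$. Keeping only the events of zero or one burst gives $P^q_\theta\ge e^{-\varepsilon}(1+\varepsilon\Lambda)P^-_\theta$. For $z\ge0$ we have $\sqrt{1+z}\ge1+z/2-z^{1+\tau}/2$, as is seen by treating $z\le1$ and $z\ge1$ separately. So
\[
\sum\sqrt{P^-_\theta P^q_\theta}\ge e^{-\varepsilon/2}\Big(1+\frac\varepsilon2-\frac{\varepsilon^{1+\tau}}2\E\Lambda^{1+\tau}\Big)\ge1-\frac{\varepsilon^2}4-\frac{\varepsilon^{1+\tau}}2\E\Lambda^{1+\tau}.
\]
The Poisson generating function gives $\E\Lambda^{1+\tau}=e^{K_\tau(\theta)}$. Thus $H^2(P_\theta^-,P_\theta^q)\le\varepsilon^2/2+\varepsilon^{1+\tau}e^{K_\tau(\theta)}$. Combine this with (i) by the triangle inequality. \eop

\subsection{Proof of the Lower Bounds in Theorem 1}

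\noindent\textbf{Lemma 4.} \textit{Suppose there is a nonnegative random sequence $A=(A_j)$ with $\sum_j\E A_j=1$ such that $\xi_j=\sum_yyX^{(j)}_y$, where the $X^{(j)}$ are independent given $A$, with laws $P_{A_j}$. Under \eqref{eq:regime},}
\[
T^*\ge(1-o(1))\,\frac{\ell}{p\,\rho[\Psi_\nu]}.
\]

\noindent\emph{Proof.} \emph{Step 1: an unsafe system.} Fix $\gamma\in(0,1/4)$. Let $\rho'$ and $s$ be the value and the maximizer in Lemma 1 for $\Psi_\nu$, with $(k,L)$ replaced by $((1+2\gamma)k,(1-\gamma)L)$. Set
\[
q=(1+\gamma)p,\qquad f_y=\rho'(e^{sy}-1)\,\mathbf 1\{y\le M\}.
\]
Without the cutoff $M$, a burst would contain on average $\rho'\Psi_\nu'(s)=(1+2\gamma)k$ output errors. The cutoff removes at most $\rho's\sum_{y>M}y^2e^{sy}\nu_y$ from this mean. Since $\rho's=O(k)$ and $s=O(1)$, we can fix $M$ so that the loss is at most $\gamma k$. The size of a burst then has mean at least $(1+\gamma)k$ and variance at most $2Mk$. It is at least $k$ with probability tending to one. Also $\max f=O(k)$, so
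\[
qF=O(1/x),\qquad q\max f\to0.
\]

Define $Q'$ by replacing $P_{A_j}$ with $P^q_{A_j}$. The probability of a burst at some lag $j\le D$ is
\[
\E\big[1-e^{-q\sum_{j\le D}A_j}\big]\ge\E\big[1-e^{-q\sum_jA_j}\big]-q\sum_{j>D}\E A_j=(1-o(1))q,
\]
by dominated convergence and $\E A_j=g_j/m$. Hence $Q'$ is eventually unsafe.

\emph{Step 2: reduction to one window.} Let $\omega$ contain the tester's randomness and an independent copy of $A$ for each error that might be injected. Let $X_t$ be the total clump vector in window $t$. Let $\theta_t$ be the sum of $A_{t-t'}$ over the errors injected in windows $t'\le t$ since the last reset. Given $\omega$, contributions from different errors and lags are independent. So Lemma 2 applies, with $P'_\theta=P^q_\theta$.

\emph{Step 3: light loads.} Put $\theta^\circ=\rho'/(1-q\max f)$. For $\theta\le\theta^\circ$ take $\tilde P_{t,\theta}=P_\theta^-$. By Lemma 3(i), we may use $c_t=q\theta^\circ$, and $H^2\le\theta^\circ q^2F=O(x^{-2})$.

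\emph{Step 4: heavy loads.} For $\theta>\theta^\circ$ take $\tilde P_{t,\theta}=P^q_\theta$. If $\theta\ge F$, Lemma 3(ii) gives $H^2=O(x^{-2})$. Otherwise we use Lemma 3(iii). The function $\chi$ is convex and nonnegative with $\chi(0)=0$, so $\theta_y\chi(f_y/\theta_y)$ is nonincreasing in $\theta_y$. Since $\theta_y\ge\rho'$,
\begin{align*}
K_\tau(\theta)&\le\rho'\sum_y\nu_y\chi(e^{sy}-1)=\rho'\{\Psi_\nu((1+\tau)s)-(1+\tau)\Psi_\nu(s)\}\\
&\le\tau\rho'\{s\Psi_\nu'(s)-\Psi_\nu(s)\}+C\tau^2\rho's^2\le\tau(1-\gamma)L+C'\tau^2L,
\end{align*}
by Taylor's formula and Lemma 1. Fix $\tau\in(0,1]$ with $C'\tau\le\gamma/2$. Then $H^2=O(x^{-1-\tau\gamma/2})$, uniformly in $\theta$.

\emph{Step 5: conclusion.} For a valid campaign that passes $Q$ with probability at least $1-\eta$, Lemma 2 gives
\[
\delta\ge e^{-q\theta^\circ T}\Big\{1-\eta-\big(CTx^{-1-\tau\gamma/2}\big)^{1/2}\Big\}.
\]
We may assume $T\le\ell/(p\rho[\Psi_\nu])=O(xL)$, since otherwise there is nothing to prove. The square root then tends to zero, and so $T\ge(\ell-o(1))/(q\theta^\circ)$. By Lemma 1, $q\theta^\circ=(1+O(\gamma)+o(1))\,p\,\rho[\Psi_\nu]$. Let $\gamma\to0$. \eop

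For part (a), apply Lemma 4 with $A_j=\lambda_j/m$ and with $\nu$ the mass $m$ at $y=1$. For part (b), write the L\'evy measure of $\xi_j$ as $A_j\nu$, with $A$ deterministic and $\sum_jA_j=1$. Then $\Psi_\nu=\Psi$. This completes the proof of Theorem 1.

\medskip
\noindent\textbf{Access to all modules.} In part (a), $Q'$ has a direct description. Every kernel entering the output is multiplied by $1-qf_1$. A new module receives the original kernels multiplied by $q/m$, and each of its errors instantly triggers $\Poi(mf_1)$ output errors. All other modules, and all mean responses, are unchanged.

Let $\omega$ contain, for each error that might be injected into any original module, all its descendants before the last stage. The internal logs and the loads are then functions of $\omega$ and of the earlier $X_t$. Errors injected directly into the output only add a known number to the log. Steps 2--5 apply unchanged.

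\medskip
\noindent\textbf{Time stamps and continuous feedback.} Suppose the kernels entering the output are exponential with decay rates at most $\beta$. Let $\lambda(t)$ be the output intensity at the start $t$ of a window. Whatever the tester does afterwards, the intensity at time $t+u$ is at least $\lambda(t)e^{-\beta u}$. Split each kernel, window by window, into its share of this floor and a remainder.

The floor produces a Poisson number of errors whose mean is fixed at time $t$. Their time stamps are i.i.d., with density proportional to $e^{-\beta u}$ on $[0,1)$. Construct $Q'$ by modifying only this number, as in Step 1. Put into $\omega$ an infinite list of such stamps for each window, together with the random seeds that generate all other errors. The load is again determined before $X_t$ is drawn. The remainder only increases $\xi_j$, so $Q'$ is still unsafe.

Each kernel gives at least a fraction $e^{-2\beta}$ of its mass to the floor. One factor $e^{-\beta}$ accounts for the wait until the next window, and the other for the decay within windows. So the proof of Lemma 4 applies with $\nu$ a mass $m'\ge e^{-2\beta}m$ at $y=1$, for which $\rho[\Psi_\nu]\le e^{2\beta}\rho[\Psi_0]$.

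\subsection{Proof of the Lower Bound in Theorem 2}

Choose $j^*$ with $\Var\xi_{j^*}=v_{\max}$. By \eqref{eq:regime}, eventually $j^*\le D$. Call a stage-2 error together with its descendants a \textit{branch}. The branches of a source error form a Poisson process. For $y\ge1$, let $X_y$ count the branches with exactly $y$ output errors at lag $j^*$, and let $\nu_y=\E X_y$. Then
\[
X\sim P_1,\qquad\xi_{j^*}=\sum_yyX_y,\qquad\Psi_\nu''(0)=v_{\max}.
\]
Given $X$, the branches are independent draws from their conditional laws given $y$.

Define $Q'$ by drawing $X$ from $P_1^q$, with $q$ and $f$ as in Step 1 of Lemma 4. Keep the conditional laws of the branches, and keep the branches with $y=0$. This system is eventually unsafe, as in Step 1.

A run with dose $n$ has clump vector of law $P_n$ under $Q$ and $P_n^q$ under $Q'$. Its entire log is generated from that vector and from $n$ by the same random mechanism under both systems. Put the seeds of this mechanism into $\omega$. Steps 3--5, with runs in place of windows, give
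\[
N^*\ge(1-o(1))\frac{\ell}{p\,\rho[\Psi_\nu]}\sim2\ell v_{\max}xL.\tag*{$\square$}
\]

\subsection{Proof of Theorem 3}

Use the system $Q'$ of Lemma 4, with $A$ deterministic and $\Psi_\nu=\Psi$. Fix $t_0$ with $\sum_{j<t_0}A_j\ge1-\gamma$. In the first $t_0$ windows use Steps 3 and 4, which contribute $o(1)$ to both sums in Lemma 2. In each later window,
\[
\theta_t\ge(1-\gamma)c\rho[\Psi]\sim\frac{(1-\gamma)ck^2}{2vL}.
\]
There take $\tilde P_{t,\theta}=P_\theta^q$ and $c_t=0$.

Since $s\to0$, we have $\rho'sv\sim(1+2\gamma)k$, and so $F\le(1+o(1))(1+2\gamma)^2k^2/v$. Also $\chi(z)\le\tau(1+\tau)z^2/2$ for $z\ge0$ and $\tau\le1$. Hence
\[
K_\tau(\theta_t)\le\frac{\tau(1+\tau)F}{2\theta_t(1-q\max f)}\le(1+O(\gamma)+o(1))\,\frac{\tau(1+\tau)}cL.
\]
By Lemma 3(ii) and (iii), we may take $h_t=x^{-(1+\tau)(1-\tau/c)+O(\gamma)+o(1)}$. For $\tau=\min\{1,(c-1)/2\}$, the product $(1+\tau)(1-\tau/c)$ equals $e(c)$. Lemma 2 forces $\sum_th_t\ge(1-\eta-\delta)^2-o(1)$. Thus $T\ge x^{e(c)-O(\gamma)-o(1)}$ for every small $\gamma$. \eop

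\section{Appendix: Proof of Theorem 4}

In this appendix, constants depend only on $k,S,\delta,\eta$. Let $N_u$ be the total number of output errors caused by one error in module $u$, let $m_u=\E N_u$, and let $B_u(z)=\E(1+z)^{N_u}-1$. For the output module, $B_u(z)=z$. For the others,
\[
B_u(z)=\exp\Big\{\sum_{u'}h_{uu'}(\mathbb R)B_{u'}(z)\Big\}-1,\qquad m_u=\sum_{u'}h_{uu'}(\mathbb R)m_{u'}\le\kappa.
\]
Let $0\le z\le2^{-S}/\kappa$. Since $e^y-1\le2y$ on $[0,1]$, induction gives $B_u(z)\le2^izm_u$ for a module $i$ stages before the output. In particular,
\begin{equation}\label{eq:pgf}
\E(1+z)^{|\xi|}-1\le2^Smz\qquad(0\le z\le2^{-S}/\kappa).
\end{equation}

\noindent\textbf{Upper bound.} Run Algorithm 1 with $w=0$, $a=k$, $\gamma=1/2$ and $\rho m=c_1r^{1/(k-1)}$. No window can be low. We have $\rho p=c_1r^{k/(k-1)}$ and $D+1\le2/r$. So if $c_0$ is small in terms of $c_1$, then $b\ge0$ and $T\le2\log(2/\delta)/(\rho p)$. Moreover $z=1/(\rho m)$ is then allowed in \eqref{eq:pgf}. By \eqref{eq:mgf},
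\[
\log\E(1+z)^{Y_t}\le\rho\sum_j\big\{\E(1+z)^{\xi_j}-1\big\}\le\rho\big\{\E(1+z)^{|\xi|}-1\big\}\le2^S.
\]
Hence $\Pr(Y_t\ge k)\le e^{2^S}(\rho m)^k$. The probability of any high window is at most $2\log(2/\delta)e^{2^S}c_1^{k-1}$. This is at most $\eta$ for small $c_1$.

\medskip
\noindent\textbf{Lower bound.} Put $r'=4r$, and take $c_0$ so small that $kr'\le1/2$. Define $Q'$ by keeping the means $(\lambda_j)$ and replacing the conditional law $P_\theta=\Poi(\theta)$ of $\xi_j$, where $\theta=\lambda_j$, by the law $P'_\theta$ of the independent sum
\[
\Poi((1-kr')\theta)+k\,\Poi(r'\theta).
\]
Let $\bar\lambda=\sum_{j\le D}\lambda_j$. Then $\E\bar\lambda\ge m/2$. By \eqref{eq:pgf} with $z=1$, also $\E\bar\lambda^2\le\E|\xi|(|\xi|-1)\le2^{S+1}m$. So, for small $c_0$, the failure probability of $Q'$ is at least
\[
\E(1-e^{-r'\bar\lambda})\ge r'm/2-2^Sr'^2m\ge p.
\]

We bound $H^2(P_\theta,P'_\theta)$ in two ways. Coupling the common part $\Poi((1-kr')\theta)$ gives $H^2\le2(k+1)r'\theta$.

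For the second bound, repeat the interpolation of Lemma 3(ii) with bursts of exactly $k$ errors. Now $X'\sim\Poi(\theta')$ with $\theta'\in[\theta/2,\theta]$, and
\[
\Lambda=\frac{X'(X'-1)\cdots(X'-k+1)}{\theta'^k},\qquad W=\frac{k(X'-\theta')}{\theta'}.
\]
The product formula for falling factorials gives $\E\Lambda^2=\sum_{i=0}^k\binom ki^2i!\,\theta'^{-i}$. Also $\E W^2=\E\Lambda W=k^2/\theta'$. Therefore
\[
\E(\Lambda-1-W)^2=\sum_{i=2}^k\binom ki^2i!\,\theta'^{-i},\qquad\text{and so}\qquad H^2\le Cr^2(1+\theta^{2-k}).
\]

Use the first bound for $\theta\le r^{1/(k-1)}$ and the second otherwise. This gives $H^2\le Cr^{k/(k-1)}$ at every load. Apply Lemma 2 as in Step 2 of Lemma 4, with $\tilde P_{t,\theta}=P'_\theta$ and $c_t=0$. It yields $(1-\eta-\delta)^2\le CT^*r^{k/(k-1)}$. \eop

\end{document}
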